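# THE WORST-CASE TRADEOFF BETWEEN SIZE AND RISK FOR A SINGLE AXIS-PARALLEL MULTICLASS DECISION TREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A rule for $c$ classes can be stored as one binary decision tree, or as $c$ trees, each separating one class from the rest. Suppose the $c$ trees have at most $s$ terminal nodes each, and every vector is claimed by exactly one of them. Stacking $r-1$ of them gives a single tree with at most $s^{r-1}$ terminal nodes which gets $r$ classes right.

We show that for axis-parallel splits this is essentially optimal in the worst case. Fix $c$ and $\varepsilon>0$. In a sufficiently high fixed dimension, and for all large $s$, there are class densities for which $c$ such trees make no errors, while every single tree with at most $s^{r-\varepsilon}$ terminal nodes is correct with probability at most $(r+\varepsilon)/c$ under equal priors, for $r=1,\ldots,c-1$. General priors and losses are also covered. For exact representation of a rule, again in high dimension, stacking is shown to give the optimal exponent for every finite system of subproblems which determines the class.

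## I. INTRODUCTION

This chapter poses the problem of converting $c$ two-class trees into one multiclass tree, describes what was known, and lists the results.

### 1.1 The Problem and Previous Work

Friedman [1] handles $c$ classes with $c$ trees, the $i$th of which separates class $i$ from the rest. Gelfand [2] objected that the intersections of their terminal boxes are too numerous to label and store, and grew a single tree instead. In his experiment with five Gaussian classes in the plane, the single tree had the lower error for a given number of terminal nodes. He left open the choice of better test cases. We ask how the two forms compare in the worst case.

A single tree can be relabelled to give each of the $c$ trees. In the other direction, trees of size $s$ can be *stacked*, with a copy of the next tree at each terminal node of the previous one. This gives a single tree of size at most $s^{c-1}$.

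If the trees may conflict, a blowup of this kind is easy to force, since they can depend on unrelated coordinates (cf. Vidal and Schiffer [3] on voting ensembles). The substantial case is that of trees which describe one rule, so that *every* vector in $\mathbb R^d$ is claimed by exactly one tree. This constraint is known to permit large savings:

1. The claiming nodes partition $\mathbb R^d$ into at most $cs$ boxes. Hence there is a single tree of size $O(cs)$ if $d=2$ (Paterson and Yao [4]), and of size $O((cs)^{(d+1)/3})$ for fixed $d\ge3$ (Hershberger, Suri and Tóth [5]).
2. Suppose the coordinates are binary and each class is a subcube fixing at most $u$ of them. Then depth $u\log_2c$ suffices. Indeed, some subcube fixes at most $\log_2c$ coordinates, and reading these shortens all the others.

Savický [6], Göös, Pitassi and Watson [7], and Ambainis, Kokainis and Kothari [8] showed that trees can be much deeper than subcube partitions. With the subcubes taken as classes, item 2 limits the resulting gap to a factor $\log_2c$.

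The closest work is that of Drucker [9]. He showed that the depths needed to compute subsets of a collection of Boolean functions can approximate a multiple of any monotone subadditive function. His theorem does not arrange for the functions to satisfy prescribed logical relations, such as exactly one being true. It also concerns exact computation rather than risk.

Our constructions use the pointer arrays of [7], and the device of storing a certificate inside the input, found in [8], [9] and [10]. The safes of Section 4.2 are an average-case analogue of Drucker's "mystery bins." We also use Shamir's secret sharing [11] and Tseitin's inconsistent equations on a graph [12].

### 1.2 Summary by Chapter

Chapter 2 gives the upper bounds from stacking and reduces tree size to query complexity. Chapter 3 treats exact representation for a general system of subproblems. Chapter 4, which does not depend on Chapter 3, proves the main result on risk. Chapter 5 discusses limitations.

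### 1.3 Contributions

All results concern axis-parallel splits, a sufficiently high dimension which does not depend on $s$, and large $s$. Exponents are determined up to an arbitrary $\varepsilon>0$.

1. The worst-case risk of the best single tree of a given size is determined, for problems solved without error by $c$ conflict-free trees of size $s$ (Theorem 4.1, Corollary 4.1). With three equally likely classes, every tree of size $s^{2-\varepsilon}$ can have error at least $1/3-\varepsilon$.
2. For exact representation, stacking is optimal for every finite system of subproblems which determines the class (Theorem 3.1). This extends Drucker's theorem to logically dependent subproblems.

## II. STACKING AND QUERY ALGORITHMS

Here we fix notation and prove the upper bounds. We then show how a lower bound on queries becomes a lower bound on terminal nodes.

### 2.1 Trees and Questions

Let $C=\{1,\ldots,c\}$, with $c\ge2$. A *rule* is a map $f:\mathbb R^d\to C$. A *tree* $T$ is a finite binary tree with tests of the form $\alpha_i<\theta$. Its size $|T|$ is its number of terminal nodes. Given class measures $\mu_i$, priors $\pi_i$ and losses $\ell_i$, a tree labelled by classes has risk

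$$R(T)=\sum_{i=1}^c\ell_i\pi_i\,\bigl(1-\mu_i\{T=i\}\bigr).\tag{2.1}$$

A *question* $Q$ is a family of subsets of $C$, called answers, whose union is $C$. A tree *answers $Q$ for $f$* if it sends every $\alpha\in\mathbb R^d$ to an answer containing $f(\alpha)$. Let $L(f,Q)$ be the least size of such a tree.

**Example 2.1.** Full classification is the question $Q_*=\{\{1\},\ldots,\{c\}\}$. Friedman's questions are $O_i=\{\{i\},C\setminus\{i\}\}$. The pairwise comparison of $i$ and $j$ is $\{C\setminus\{i\},C\setminus\{j\}\}$. Any grouping of the classes is also a question.

### 2.2 Stacking

Let questions $Q_1,\ldots,Q_m$ have prices $w_1,\ldots,w_m>0$. A *plan* for $Q$ asks these questions adaptively, each at most once, until the intersection of the answers lies inside an answer of $Q$. Only sequences of answers with nonempty intersection are considered. The cost of a plan is the largest total price along a branch. Let $B(Q)$ be the least cost of a plan for $Q$.

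For Friedman's questions at unit price, $B(Q_*)=c-1$. The same holds for pairwise comparisons.

**Lemma 2.1**

(1) If $s\ge1$ and $L(f,Q_j)\le s^{w_j}$ for all $j$, then $L(f,Q)\le s^{B(Q)}$ whenever $B(Q)<\infty$.

(2) If $L(f,O_i)\le s$ for all $i$ and $1\le r\le c$, then some tree of size at most $s^{r-1}$ agrees with $f$ wherever $f\le r$.

**Proof.** For (1), take the tree for the first question of an optimal plan. At each terminal node attach, recursively, the tree for the rest of the plan. Sizes multiply along branches of the plan. For (2), stack the trees for $O_1,\ldots,O_{r-1}$ and give the label $r$ to unclaimed nodes. ∎

### 2.3 From Queries to Terminal Nodes

Let $\Sigma=\{0,\ldots,M-1\}$ and $F:\Sigma^d\to C$. A *query* reads one coordinate of $x\in\Sigma^d$. Let $D(F,Q)$ be the least number of queries with which a deterministic algorithm can always find an answer of $Q$ containing $F(x)$.

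For an integer $N\ge1$, define a rule on $[0,MN)^d$ by

$$f_N(Mz+x+\xi)=F(x),\qquad z\in\{0,\ldots,N-1\}^d,\quad x\in\Sigma^d,\quad \xi\in[0,1)^d.\tag{2.2}$$

Extend it to $\mathbb R^d$ by stretching the first and last unit intervals of each axis to infinity.

**Lemma 2.2**

(1) $L(f_N,Q)\le(MN)^{D(F,Q)}$.

(2) Let $T$ be a tree and $q\ge1$ an integer. For all $z$ outside a fraction at most $3^d|T|N^{-q}$, and all $\xi$, the map $x\mapsto T(Mz+x+\xi)$ can be computed with fewer than $q$ queries.

**Proof.** A query is implemented by splitting one axis into $MN$ intervals. This gives (1).

For (2), fix $z,\xi$ and follow $T$. A test $\alpha_i<\theta$ requires a query only if $\theta$ lies in $I_i=(Mz_i,Mz_i+M)$. In that case, the $i$th side of the terminal box reached has an endpoint between $\alpha_i$ and $\theta$, and this endpoint lies in $I_i$. Given the box, at most two values of $z_i$ have this property. Each terminal node is therefore reached with $q$ or more distinct queries for at most $\binom dq2^qN^{d-q}\le3^dN^{d-q}$ values of $z$. ∎

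## III. EXACT REPRESENTATION

Chapter 2 bounded the size needed for one question in terms of the sizes needed for others. We now construct a rule for which all these bounds are nearly attained at once.

### 3.1 Optimality of Stacking

**Theorem 3.1.** Let $Q_1,\ldots,Q_m$ have positive prices, with $B(Q_*)<\infty$, and let $0<\varepsilon<1$. There is a dimension $d$ such that, for all sufficiently large $s$, some rule $f$ on $\mathbb R^d$ satisfies

$$s^{(1-\varepsilon)B(Q)}\le L(f,Q)\le s^{B(Q)}\qquad\text{for every question }Q.\tag{3.1}$$

We first define $F$. Let $k$ be large. The coordinates form $m$ arrays, and array $j$ has $k$ rows and $\lceil w_jk\rceil$ columns. A *pattern* for an array marks one entry in each column and declares one column special.

A *record* of length $t$, $0\le t\le m$, is a sequence of $t$ steps. An array is *active* at a step if no earlier step has retired it. Step $u$ specifies:

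- a pattern for each active array;
- an active array $j_u$, which it *retires*, and an answer $A_u\in Q_{j_u}$;
- a label $y_u\in A_1\cap\cdots\cap A_u$.

The label of the record is $y_t$, or $1$ if $t=0$.

Each symbol has $m$ fields. Field $t$ contains a blank, a zero, or a record of length $t$. An array *holds* a record $H$ of length $t\ge1$ if it is active at step $t$ of $H$, and its field $t$ matches its pattern in that step as follows:

- the special column contains $H$ at its marked entry and blanks elsewhere;
- every other column contains a zero at its marked entry.

An array holds at most one record of each length. Indeed, the special column is the only column without a zero, and it has only one nonblank entry.

A record is *valid* if, for each $u$, every array active at step $u$ holds its prefix of length $u$. By induction there is at most one valid record of each length $t$: two such records have the same prefix of length $t-1$, so they are held by a common array. The valid records are thus the prefixes of a longest one, $H^*$. Let $F(x)$ be the label of $H^*$.

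### 3.2 Query Bounds

**Lemma 3.1.** $D(F,Q_j)\le w_jk^2+O(k)$ as $k\to\infty$.

**Proof.** Read array $j$. It holds at most $m$ records, and each can be tested for validity with $O(k)$ queries. Let $H$ be the longest valid one, or the empty record if there is none.

If $H^*$ does not retire $j$, then $H=H^*$ and $F(x)$ is known. If $H^*$ retires $j$ at step $u$, then $H$ is its prefix of length $u$, and $A_u$ is an answer of $Q_j$ containing $F(x)$. Inspection of $H$ tells the two cases apart. ∎

**Lemma 3.2.** $D(F,Q)\ge k^2B(Q)$ for every $Q$.

**Proof.** The number $B(Q)$ is the value of a finite game. So there is a strategy for answering distinct questions $Q_j$ which keeps the intersection of its answers nonempty, and keeps it from lying inside an answer of $Q$ until the total price is at least $B(Q)$.

We answer the queries of an algorithm while maintaining a record $H$ of length $t$, initially empty, with three properties.

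(a) The arrays retired by $H$ are exactly those read completely.

(b) Fields $1,\ldots,t$ are fixed at all coordinates, and they make $H$ valid.

(c) In the other fields, the entry read last in each completely read column is zero, all other entries read are blank, and nothing else is fixed.

If $t<m$, then $H$ can be extended validly with any permitted choice of $(j_{t+1},A_{t+1},y_{t+1})$. In each unretired array, choose as special a column with an unread entry. In each column, mark an unread entry if there is one, and otherwise mark the zero. These patterns define the extension $H'$. In field $t+1$, put $H'$ at the marks of the special columns, zeros at the other unread marks, and blanks at all remaining unread entries.

Now suppose a new entry is queried. If it is the last unread entry of array $j$, first extend $H$ by retiring $j$, using the strategy's answer to $Q_j$ and any permitted label. Then, in either case, fill the entry's unfixed fields as (c) prescribes. This preserves (a)–(c).

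Suppose the algorithm stops. If $t=m$, it has made at least $k^2\sum_jw_j\ge k^2B(Q)$ queries. Otherwise let $Y$ be the intersection of the answers in $H$, with $Y=C$ if $t=0$. For any $y\in Y$, we can extend $H$ by a step with label $y$ and make everything still unfixed blank. This gives an input which agrees with all replies and has $F(x)=y$. The algorithm's answer must therefore contain $Y$. Hence the completely read arrays have total price at least $B(Q)$. ∎

**Proof of Theorem 3.1.** Put $K=(1+\varepsilon/2)k^2$, and fix $k$ so large that $D(F,Q_j)\le w_jK$ for all $j$. This fixes $d$ and $M$. Take $f=f_N$ with $N=\lfloor s^{1/K}/M\rfloor$. Lemmas 2.2(1) and 2.1(1) give the upper bound.

The lower bound is trivial if $B(Q)=0$. Otherwise apply Lemma 2.2(2), with $q=D(F,Q)$, to a tree $T$ answering $Q$. Every $z$ must be exceptional, so

$$|T|\ge3^{-d}N^{k^2B(Q)}.$$

The right side has order $s^{B(Q)/(1+\varepsilon/2)}$, which exceeds $s^{(1-\varepsilon)B(Q)}$ for large $s$. ∎

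For Friedman's questions, the $O(k)$ term in Lemma 3.1 is at most $2c^3k$. Thus $d=O(c^7/\varepsilon^2)$ suffices.

### 3.3 Binary Coordinates

Replace each coordinate by a group of $n>M$ bits whose sum modulo $M$ is the symbol. Depth $nD(F,Q)$ then suffices.

Conversely, take a tree answering $Q$, with no repeated tests on a path. We use a standard halving argument (cf. [13]). For the first $n-M$ tests in a group, move to the smaller subtree. At the next test in that group, query the symbol and fix the last $M$ bits to realize it. This is a query algorithm answering $Q$ for $F$, so the tree has at least $2^{(n-M)D(F,Q)}$ terminal nodes.

For large $k$ and $n$, both the least depth and the base 2 logarithm of the least size are therefore within a factor $1\pm\varepsilon$ of $nk^2B(Q)$. Drucker's theorem is the case in which the classes are all bit strings of a given length, and each question asks for a subset of the bits.

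## IV. RISK

Theorem 3.1 leaves open the possibility that a much smaller tree makes only a few errors. This chapter excludes that possibility for Friedman's questions, using a different rule.

### 4.1 The Main Theorem

**Theorem 4.1.** Let $c\ge2$ and $0<\varepsilon<1$. There is a dimension $d$ such that, for all sufficiently large $s$, there are a rule $f$ on $\mathbb R^d$ and class measures $\mu_1,\ldots,\mu_c$ with densities which satisfy the following.

(1) $\mu_i\{f=i\}=1$ and $L(f,O_i)\le s$ for every $i$.

(2) For $r=1,\ldots,c-1$, every tree $T$ with $|T|\le s^{r-\varepsilon}$ has

$$\sum_{i=1}^c\mu_i\{T=i\}\le r+\varepsilon.\tag{4.1}$$

The idea is as follows. Each class inspects its own part of the input and may raise an alarm. At least one class always does. A class with a genuine alarm can use it as an address at which to find keys to the other parts, and so can decide cheaply which alarm takes precedence. Under the measures $\mu_i$, invented alarms almost never lead to keys. An algorithm is then reduced to inspecting the classes one at a time.

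### 4.2 Safes

Fix a finite set of *safes*. Each safe $u$ has a price $w_u>0$ and a finite nonempty set of possible messages. Then let $k$ be large and $h=\lfloor\sqrt k\rfloor$. Constants in this section may depend on everything fixed before $k$.

Safe $u$ is an array of coordinates with $k$ rows and $k_u=\lceil w_uk\rceil$ columns. A *key* for $u$ marks $h$ entries in each column and declares $h$ columns special. A *content* consists of a message, a set of safes, and one key for each safe in that set.

Fix a finite abelian group $\Gamma$ and, for each safe, a map from $\Gamma$ onto its possible contents. A symbol is either a blank or a pair consisting of a bit and an element of $\Gamma$. A key *fits* if:

- all marked entries are nonblank;
- the marked bits have odd sum in each special column, and even sum in each other column;
- the unmarked entries of the special columns are blank.

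The sum of the group elements in the special columns then gives the content of the safe. If no key fits, the safe has no content.

The content does not depend on the fitting key. A column special for one fitting key has exactly $h$ nonblank entries, with odd bit sum. Any other fitting key must mark these entries, and so must declare the column special.

There are two ways to use a safe. *Forcing* it means reading all its entries, at a cost of $w_uk^2+O(k)$ queries. *Trying a key* costs $O(k^{3/2})$ queries, decides whether the key fits, and gives the content if it does.

A *layout* assigns to each safe a message and a set of *links* to other safes. Its *random filling* is generated as follows.

1. Choose an independent uniform key $\kappa_u$ for each safe $u$.
2. Form the content of $u$ from its message and the keys $\kappa_v$ of the safes to which it links. Take a fixed preimage of this content in $\Gamma$.
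3. Make the unmarked entries blank. Choose the marked entries uniformly, subject to $\kappa_u$ fitting and the special columns summing to that preimage.

A *player* faces an unknown layout. By paying $w_u$ the player may force $u$. This *reveals* the messages and links of $u$ and of every safe reachable from $u$ by links.

**Lemma 4.1.** Fix $b>0$ and $0<\gamma<1$. For every algorithm making at most $(1-\gamma)^2bk^2$ queries, there is a randomized player paying at most $b$ with the following property. On every layout, the player's output is within total variation distance $o(1)$ of the algorithm's output on the random filling. The bound $o(1)$, as $k\to\infty$, is uniform over algorithms and layouts.

**Proof.** The player draws all keys and bits, and all group elements outside the special columns. The player then runs the algorithm. Among the $h^2$ marks in the special columns of a safe, each except the last to be read receives a uniform group element. When the last is read, the player forces the safe unless it is already revealed, and supplies the element giving the correct sum. With no limit on payments, this simulation is exact.

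Fix the layout, a safe $u$, and the random choices for all other safes. Until $u$ is revealed, no content containing $\kappa_u$ has been used. During this period, given the replies so far, the unread marks of a column of $u$ are uniform among its unread entries. The probability that all its marks occur among its first $(1-\gamma)k$ entries read is therefore at most $(1-\gamma)^h$.

Call a column *finished* when all its marks have been read. Replies from an unfinished column have the same distribution whether or not it is special. Thus, during the same period, the unfinished special columns are uniform among the unfinished columns. The probability that all special columns occur among the first $(1-\gamma)k_u$ finished is also at most $(1-\gamma)^h$.

The union of these events over all columns and safes has probability $O(k(1-\gamma)^h)=o(1)$. Outside it, the player pays for $u$ only after at least $(1-\gamma)^2w_uk^2$ entries of $u$ have been read. The total payment is then at most $b$. Let the player stop with an arbitrary output whenever the payment would exceed $b$. ∎

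### 4.3 The Rule

Let $1/\gamma\ge3$ be an integer, and let $n$ be a large multiple of $3$. Put

$$\Lambda=c/\gamma,\qquad\delta=\gamma^2/9,\qquad G=\Lambda n^{2\Lambda},\qquad P=G^2.\tag{4.2}$$

Then $\delta P$ is an integer. Fix a prime $p>\max(2^n,P)$. There are three kinds of safe: keepers, data safes and mailboxes.

**Keepers.** Each class has $n^{2t}$ keepers at level $t$, for $t=1,\ldots,\Lambda$. Each of them has price $1/(\Lambda n^{2t})$, so the keepers of a class have total price $1$. The message of a keeper is a set of *pins*. A pin is a data safe or a keeper of higher level.

**Data safes.** Each pair of classes $i<j$ has a $G\times G$ grid of data safes, with positions numbered $1,\ldots,P$. A data safe has price $c$, and its message is a *value* in $\mathbb F_p$. The rows are divided among the keepers of $i$, and the columns among the keepers of $j$. A keeper of price $w$ receives $wG$ rows or columns, and *owns* the data safes in them.

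A *solution for class $i$* assigns to each of its $c-1$ grids a polynomial $g_{ij}$ over $\mathbb F_p$, of degree at most $(1-5\delta)P$, such that

$$\sum_{j>i}g_{ij}(0)-\sum_{j<i}g_{ij}(0)=1.\tag{4.3}$$

A *view* of class $i$ assigns values to at least $(1-\delta)P$ positions in each of its grids. The view *passes* if there is a solution for $i$ such that, in each grid, the polynomial disagrees with the view at no more than $\delta P$ assigned positions.

An *alarm* of class $i$ at level $t\le\Lambda$ is a set of more than $\delta n^{2t}$ of its level $t$ keepers. An alarm of class $i$ at level $\Lambda+1$ is a view which does not pass. A set of pins *refutes* an alarm of the first kind if it contains one of the alarm's keepers. It refutes an alarm of the second kind if it contains a data safe whose value differs from a value assigned there by the view.

**Mailboxes.** There is a mailbox $(a,e)$ for each keeper $a$ and each alarm $e$, of any class, whose level exceeds that of $a$. It has price $w_a/\Lambda$ and a single dummy message.

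The safes and their messages do not depend on $k$, so Section 4.2 applies.

Now consider an arbitrary input $x$. By downward induction on the level, call a keeper $a$ *sound* if it has a content and the following hold.

(S1) It contains fitting keys for all its pins and all the data safes it owns.

(S2) Every keeper among its pins is sound.

(S3) For every alarm $e$ of higher level which its pins do not refute, it contains a fitting key for $(a,e)$, and this mailbox contains a fitting key for $a$.

Given the content of $a$, soundness can be decided by trying a number of keys which is bounded independently of $k$.

Each class *raises* at most one alarm. If more than a fraction $\delta$ of its keepers are unsound at some level, it raises the set of its unsound keepers at the lowest such level. Otherwise its unsound keepers have total price at most $\delta$, so the values owned by its sound keepers form a view. It raises this view if the view does not pass.

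**Lemma 4.2.** On every input, some class raises an alarm.

**Proof.** Suppose not. Then each class has a passing view and a corresponding solution. In the grid of $i$ and $j$, each of the two polynomials agrees with the actual values in at least $(1-2\delta)P$ positions. They agree with each other in at least $(1-4\delta)P$ positions, which exceeds their degree. Hence they are equal. Summing (4.3) over $i$ now gives $0=c$ in $\mathbb F_p$, although $p>c$. ∎

Define $F(x)$ to be the class raising the alarm of lowest level, with ties going to the smallest class index.

**Lemma 4.3.** For large $k$, $D(F,O_i)\le(1+3\gamma)k^2$ for every $i$.

**Proof.** Force all keepers of class $i$, at total price $1$. By trying keys, determine whether $i$ raises an alarm. If it does not, then $F(x)\ne i$.

Suppose it raises $e$, of level $t$. No sound keeper refutes $e$: such a keeper pins only sound keepers, and a raised view consists of actual values. By (S3), for every sound keeper $a$ below level $t$, the mailbox $(a,e)$ contains a fitting key for $a$.

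Force $(a,e)$ for all keepers $a$ below level $t$, in all classes. The total price is at most $c/\Lambda=\gamma$. If the mailbox supplies no fitting key for $a$, then $a$ is unsound. Otherwise we obtain the content of $a$ and decide its soundness. We now know exactly which keepers below level $t$ are sound, and we know their contents.

If $t=\Lambda+1$, the keys in these contents give all the views, and hence $F(x)$. If $t\le\Lambda$, force the level $t$ keepers of all classes, at total price $c/\Lambda=\gamma$. This determines all raised alarms of level at most $t$, and hence $F(x)$.

The number of queries is at most $(1+2\gamma)k^2+O(k^{3/2})$. ∎

### 4.4 The Class Distributions

For each $y\in C$, define a random layout as follows.

1. Choose one polynomial $g_{ij}=g_{ji}$ of degree at most $(1-5\delta)P$ for each grid, uniformly subject to (4.3) for all $i\ne y$. The data safes receive the values of these polynomials.
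2. Each keeper draws $n$ uniform pins from each grid, and $n$ uniform pins from each higher level of each class. All draws are independent of each other and of the polynomials.
3. Each keeper $a$ links to its pins, to the data safes it owns, and to the mailboxes $(a,e)$ for which its pins do not refute $e$. These mailboxes are called *filled*, and they link back to $a$. There are no other links.

In the random filling every keeper is sound, and every class other than $y$ has a passing view. By Lemma 4.2, $F(x)=y$. Write $\Pr_y$ for probability under this distribution.

**Lemma 4.4.** Let $S$ be a proper subset of $C$. Call a grid *free* if neither of its classes is in $S$. Fix a set of data safes with at most $(1-5\delta)P$ members in each free grid. Their values have the same joint distribution under $\Pr_y$ for all $y\notin S$. Under this distribution the values in free grids are independent and uniform, and are independent of the other values.

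**Proof.** Choose polynomials on the grids which are not free, satisfying (4.3) for all $i\in S$. Each remaining equation, for $i\notin S\cup\{y\}$, can be solved uniquely for $g_{iy}(0)$, which appears in no other imposed equation. Every choice therefore has the same number of extensions. So these polynomials are uniform subject to the equations for $S$, whatever $y\notin S$ may be.

Given all constant terms, the polynomials are independent and otherwise uniform. By interpolation, the values of one of them at any $(1-5\delta)P$ nonzero points are independent and uniform. ∎

**Lemma 4.5.** Fix $c$ and $\gamma$, and let $1\le r\le c-1$. Every player paying at most $r(1-2\gamma)$ satisfies

$$\sum_{y=1}^c\Pr\nolimits_y\{\text{the output is }y\}\le r+o(1)\qquad(n\to\infty),\tag{4.4}$$

uniformly over players.

**Proof.** We may assume that the player is deterministic and never forces a revealed safe. The player cannot afford a data safe. Since every price is at least $1/(\Lambda^2n^{2\Lambda})$, there are at most $c\Lambda^2n^{2\Lambda}$ moves.

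Consider the *mock game*, in which every forced mailbox is reported to have no links. It agrees with the true game until a filled mailbox is forced. A keeper's links are determined by its pins and the values of its pinned data safes. The mock transcript therefore amounts to the pins of the revealed keepers and the values of the revealed data safes. Steps 1–3 concern the mock game.

*Step 1: few classes are nearly exhausted.* Call a class *heavy* if its revealed keepers have total price at least $1-\gamma$, and *light* otherwise.

Every revealed keeper was forced or is a pin. At most $c\Lambda n^{2t-2}\cdot n$ pins fall in level $t$ of a given class, so all pinned keepers together have price at most $c^2\Lambda/n$. For large $n$, the revealed keepers thus have total price at most

$$r(1-2\gamma)+c^2\Lambda/n<r(1-\gamma).$$

Hence at most $r-1$ classes ever become heavy, and at least two remain light.

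In the grid of two light classes, more than $\gamma^2P=9\delta P$ positions are owned by no revealed keeper. At most $cGn\le\delta P$ positions are pinned, for large $n$. So at most $(1-8\delta)P$ positions in this grid are revealed.

*Step 2: light classes are indistinguishable.* Divide each move which forces a keeper into two halves. The first shows the pins of all newly revealed keepers. This determines the new heavy set and the data safes to be shown. The second half shows their values.

Given the transcript so far, the distribution of the first half does not depend on $y$. By Step 1 and Lemma 4.4, the distribution of the second half is the same for all $y$ which are light after the first half. Let $\Pr_0$ be the law of the transcript generated by these common conditional distributions.

The laws $\Pr_y$ and $\Pr_0$ agree up to and including the half-move at which $y$ becomes heavy, if it does. Let $W$ consist of the final heavy classes together with the output. Then

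$$\sum_y\Pr\nolimits_y\{y\in W\}=\sum_y\Pr\nolimits_0\{y\in W\}=E_0|W|\le r.\tag{4.5}$$

*Step 3: filled mailboxes are rarely found.* Work under $\Pr_y$. Condition on a transcript in which $y$ is light and the next move forces $(a,e)$.

If $a$ is revealed, all its filled mailboxes are already revealed, so $(a,e)$ is not filled. If $a$ is not revealed, its pins retain their original distribution and are independent of all data values. There are three cases.

- The alarm $e$ has level at most $\Lambda$. It contains more than a fraction $\delta$ of the keepers in one level of one class. The pins miss it with probability at most $(1-\delta)^n$.
- The alarm $e$ is a view of a class $i\ne y$. The true polynomials form a solution for $i$, and $e$ does not pass. So $e$ is wrong at more than $\delta P$ positions of some grid. The pins miss these with probability at most $(1-\delta)^n$.
- The alarm $e$ is a view of $y$. Choose another light class $j$. In the grid of $y$ and $j$, choose $\delta P$ unrevealed positions assigned by $e$. By Step 1 and Lemma 4.4, their values are conditionally uniform. Except with probability at most $P/p$, the view is wrong at all of them. The pins then miss them with probability at most $(1-\delta)^n$.

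Thus the probability of forcing a filled mailbox while $y$ is light is at most

$$c\Lambda^2n^{2\Lambda}\bigl((1-\delta)^n+P2^{-n}\bigr)=o(1).\tag{4.6}$$

Outside this event, either $y$ becomes heavy in the mock game, or the two games coincide throughout. In either case, output $y$ in the true game implies $y\in W$. Now (4.5) and (4.6) give (4.4). ∎

### 4.5 Proof of the Main Theorem and Consequences

**Proof of Theorem 4.1.** Choose the parameters in the following order.

1. Choose $\gamma$ so small that $(r-\varepsilon/2)(1+3\gamma)\le(1-\gamma)^2r(1-2\gamma)$ for $r=1,\ldots,c-1$.
2. Choose $n$ so that the error term in (4.4) is at most $\varepsilon/3$.
3. Choose $k$ so that Lemma 4.3 holds, and so that the distance in Lemma 4.1 is at most $\varepsilon/(3c)$ for each $b=r(1-2\gamma)$.

This fixes $d$, $M$ and $F$. Put $K=(1+3\gamma)k^2$. By Lemmas 4.1 and 4.5, every algorithm making at most $(r-\varepsilon/2)K$ queries satisfies

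$$\sum_y\Pr\nolimits_y\{\text{the output is }y\}\le r+2\varepsilon/3.\tag{4.7}$$

Take $N=\lfloor s^{1/K}/M\rfloor$ and $f=f_N$. Let $\mu_y$ be the law of $Mz+x+\xi$, where $z$ and $\xi$ are uniform, $x$ is the random filling for class $y$, and the three are independent. This measure has a density, and $\mu_y\{f=y\}=1$. Lemmas 4.3 and 2.2(1) give $L(f,O_y)\le(MN)^K\le s$. This proves (1).

Let $|T|\le s^{r-\varepsilon}$. Apply Lemma 2.2(2) with $q=\lceil(r-\varepsilon/2)K\rceil$. The exceptional fraction of $z$ is $O(s^{-\varepsilon/2})$, which is at most $\varepsilon/(3c)$ for large $s$. For every other $z$ and every $\xi$, the bound (4.7) applies to $x\mapsto T(Mz+x+\xi)$. Averaging over $z$ and $\xi$ gives (4.1). ∎

**Corollary 4.1.** Given any priors and losses, number the classes so that $\ell_1\pi_1\ge\cdots\ge\ell_c\pi_c$. For the problem of Theorem 4.1, if $1\le r\le c-1$ and $r-1\le\sigma\le r-\varepsilon$, then

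$$\sum_{i>r}\ell_i\pi_i-\varepsilon\,\ell_1\pi_1\ \le\ \min_{|T|\le s^\sigma}R(T)\ \le\ \sum_{i>r}\ell_i\pi_i.\tag{4.8}$$

The upper bound holds for every problem satisfying Theorem 4.1(1).

**Proof.** The upper bound follows from Lemma 2.1(2). The numbers $\mu_i\{T=i\}$ lie in $[0,1]$ and sum to at most $r+\varepsilon$. Their sum with weights $\ell_i\pi_i$ is therefore at most $\sum_{i\le r}\ell_i\pi_i+\varepsilon\ell_1\pi_1$. Substitute in (2.1). ∎

**Corollary 4.2.** For the problem of Theorem 4.1, take equal priors and unit losses. Suppose an algorithm produces a single tree with a training vector in every terminal node. From at most $s^{c-1-\varepsilon}$ training vectors, it produces a tree of risk at least $(1-\varepsilon)/c$, whatever its splitting and termination criteria.

**Proof.** The size of the tree is at most the number of training vectors. Apply (4.1) with $r=c-1$. ∎

## V. CONCLUSIONS AND FURTHER WORK

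We summarize the comparison between the two forms of classifier and state what it leaves unsettled.

### 5.1 Conclusions

Gelfand's objection to Friedman's classifier was the number of intersections of its terminal boxes. In the worst case a single tree needs almost $s^{c-1}$ terminal nodes itself, even when the $c$ trees never conflict.

Allowing errors saves essentially nothing beyond abandoning whole classes. With equal priors and unit losses, and for noninteger $\sigma$ between $0$ and $c-1$, the worst-case error of the best tree of size $s^\sigma$ tends to

$$1-\frac{\lfloor\sigma\rfloor+1}{c}\qquad(s\to\infty).$$

Here the worst case is over all dimensions and all problems solved without error by $c$ conflict-free trees of size at most $s$.

### 5.2 Further Work

The examples are artificial, and they make no prediction about typical data. By [5], the dimension must grow with $c$. It is polynomial in $c$ and $1/\varepsilon$ for Friedman's questions in Theorem 3.1, but it is extremely large in Theorem 4.1. The least sufficient dimension is not determined here.

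The lower bounds do not cover splits on linear combinations of coordinates. We have also proved the risk bound only for Friedman's questions. It remains to decide which other systems of subproblems admit such a bound.

## REFERENCES

[1] J. H. Friedman (1977), "A Recursive Partitioning Decision Rule for Nonparametric Classification," IEEE Trans. Computers, Vol. C-26, pp. 404–408.

[2] S. B. Gelfand (1982), A Nonparametric Multiclass Partitioning Method for Classification, S.M. and E.E. thesis, Massachusetts Institute of Technology.

[3] T. Vidal and M. Schiffer (2020), "Born-Again Tree Ensembles," Proc. 37th International Conf. on Machine Learning.

[4] M. S. Paterson and F. F. Yao (1992), "Optimal Binary Space Partitions for Orthogonal Objects," J. Algorithms, Vol. 13, pp. 99–113.

[5] J. Hershberger, S. Suri and C. D. Tóth (2005), "Binary Space Partitions of Orthogonal Subdivisions," SIAM J. Computing, Vol. 34, pp. 1380–1397.

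[6] P. Savický (2002), "On Determinism versus Unambiguous Nondeterminism for Decision Trees," ECCC Report TR02-009.

[7] M. Göös, T. Pitassi and T. Watson (2015), "Deterministic Communication vs. Partition Number," Proc. 56th IEEE Symp. on Foundations of Computer Science.

[8] A. Ambainis, M. Kokainis and R. Kothari (2016), "Nearly Optimal Separations Between Communication (or Query) Complexity and Partitions," Proc. 31st Computational Complexity Conf.

[9] A. Drucker (2009), "Multitask Efficiencies in the Decision Tree Model," Proc. 24th IEEE Conf. on Computational Complexity; arXiv:0808.2662.

[10] S. Aaronson, S. Ben-David and R. Kothari (2016), "Separations in Query Complexity Using Cheat Sheets," Proc. 48th ACM Symp. on Theory of Computing.

[11] A. Shamir (1979), "How to Share a Secret," Comm. ACM, Vol. 22, pp. 612–613.

[12] G. S. Tseitin (1968), "On the Complexity of Derivation in Propositional Calculus," in Studies in Constructive Mathematics and Mathematical Logic, Part II.

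[13] A. Urquhart (2011), "The Depth of Resolution Proofs," Studia Logica, Vol. 99, pp. 349–364.
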